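# Truncated Gröbner Bases Contain Small Test Sets for a Fixed Right Hand Side

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A\in\mathbb Z^{d\times n}$ have rank $d$ and no non-zero non-negative vector in its kernel. Let $V$ be the normalized volume of the convex hull of the origin and the columns of $A$. Thomas and Weismantel [18] showed that a truncation $T_c(b)$ of the reduced Gröbner basis of the toric ideal of $A$ is a test set for $minimize\{cx: Ax=b,\ x\in\mathbb N^n\}$. We prove that $T_c(b)$ always contains a test set for this one program with at most $2^{O(d)}nV$ elements, although $T_c(b)$ itself can have $\binom{V-1}{d-2}$ or more. For fixed $d$, the bound is best possible up to a constant factor. For rational $c$ and fixed $\varepsilon>0$, such a test set can be computed in time $2^{O(d)}V^{2+\varepsilon}$ times a polynomial in the input length, without a generating set of the ideal or a feasibility oracle.

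**Key words:** integer programming, toric ideal, truncated Gröbner basis, test set, normalized volume.

## 1 Introduction

Let $IP_{A,b,c}$ be the integer program $minimize\{cx: Ax=b,\ x\in\mathbb N^n\}$, where $A=(a_1,\dots,a_n)\in\mathbb Z^{d\times n}$, $b\in\mathbb Z^d$ and $c\in\mathbb R^n$. Throughout, $A$ has rank $d$, the only non-negative vector in its kernel is $0$, and ties in cost are broken lexicographically. Every feasible right hand side then has finitely many solutions, exactly one of which is optimal. A *test set* for $IP_{A,b,c}$ is a set $T\subset\mathbb Z^n$ such that every non-optimal solution $x$ can be improved to a solution $x-v$ with $v\in T$. We write $\Delta$ for the largest absolute value of an entry of $A$, and put
$$P=conv\{0,a_1,\dots,a_n\},\qquad V=d!\,vol(P)\le d!\,(2\Delta)^d.$$

The reduced Gröbner basis $\mathcal G_c$ of the toric ideal of $A$ is a test set for all right hand sides at once [3]. Thomas and Weismantel [18] adapted it to a given $b$. For feasible $\beta$, write $\beta\preceq b$ if $b-\beta$ is feasible. Their *truncated Gröbner basis* $T_c(b)$ consists of the elements of $\mathcal G_c$ whose degree is $\preceq b$. They prove that it is a minimal test set for the family of all $IP_{A,\beta,c}$ with $\beta\preceq b$. Their algorithm starts from generators of the ideal and decides an integer feasibility problem for every S-pair. Its output size and running time are not estimated.

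Malkin [14] later computed truncated generating sets directly and strengthened the truncation by means of the cost function. Cifuentes and Onn [2] proved hardness results for toric Gröbner bases and gave algorithms for sparse matrices. Kahle and Miller [13, before Problem 17.17] express the hope that many right hand sides have test sets much simpler than a Gröbner basis. As for size, the norm bound $(2d\Delta+1)^d$ for Graver basis elements [6] yields $|\mathcal G_c|\le n(2d\Delta)^{O(d^2)}$. For the lattices of finite index studied in [17], a reduced Gröbner basis has at most $n$ times the index many elements. We know of no earlier bound of this linear kind for general integer programs.

Our main result, Theorem 2.9, is that $T_c(b)$ contains a test set for the single program $IP_{A,b,c}$ with at most
$$2^{O(d)}\,nV$$
elements, for every feasible $b$ and every $c$. For fixed $d$ this is $O(n\Delta^d)$, whereas $T_c(b)$ can have $\Omega(\Delta^{\lfloor (d-1)^2/4\rfloor})$ elements with $n<2d$. Upper bounds on variables must be written as equations, and they count towards $d$.

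Several ingredients are known. Counting the points below an optimal solution goes back to Gomory [9] and to Eisenbrand and Shmonin [7]; see also [5]. Rounding to powers of two is due to Hayes and Larman [10], and the proximity argument to Cook, Gerards, Schrijver and Tardos [4]. Jansen and Rohwedder [12], building on [8], solve integer programs by visiting only right hand sides near $b/2^k$. Recovering one half of a solution from the other is the meet-in-the-middle idea of [11]. Our main new step splits every solution into two halves with rare parity patterns. This is what gives a bound without logarithmic factors.

Section 2 contains the upper bound and the algorithm. It also gives a small subset of $\mathcal G_c$ that improves all but few solutions for every right hand side. Section 3 shows that the order $nV$ is optimal for every fixed $d$.

## 2 A small test set inside the truncated Gröbner basis

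Logarithms are to base two, and implied constants are absolute unless we say otherwise. Inequalities and floors of vectors are componentwise. We write $s(x)$ for the size of the support of $x$, and $\mathbf 1_I$ for the incidence vector of $I\subseteq\{1,\dots,n\}$. The positive and negative parts of $v$ are $v^+$ and $v^-$.

For feasible $\beta$, let $opt(\beta)$ be the optimal solution of $IP_{A,\beta,c}$. Call $x\in\mathbb N^n$ *optimal* if $x=opt(Ax)$. We use two facts constantly. Distinct optimal points have distinct images under $A$. Also, if $x$ is optimal and $y\le x$ lies in $\mathbb N^n$, then $y$ is optimal, since otherwise $x-y+opt(Ay)$ would improve $x$.

Written as vectors, the elements of $\mathcal G_c$ are the differences $p-opt(Ap)$, where $p$ runs over the componentwise minimal non-optimal points [16, Chapter 5]. By minimality, $p$ and $opt(Ap)$ have disjoint supports. Such an element lies in $T_c(b)$ exactly when $b-Ap$ is feasible [18, Proposition 2.7].

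We say that a finite set $W\subset\mathbb N^n$ *covers* $x$ if $w\le x$ for some non-optimal $w\in W$. For each non-optimal $w\in W$ choose a minimal non-optimal $p\le w$. Let $\mathcal G(W)\subseteq\mathcal G_c$ consist of the resulting vectors $p-opt(Ap)$, so that $|\mathcal G(W)|\le|W|$.

**Lemma 2.1** *Every solution of $IP_{A,b,c}$ that is covered by $W$ is improved by an element of $\mathcal G(W)\cap T_c(b)$.*

*Proof.* If $x$ is such a solution, then $p\le x$ for one of the chosen points $p$. The solution $x-p+opt(Ap)$ is better than $x$, and $b-Ap=A(x-p)$ is feasible. ■

The following example shows how large $T_c(b)$ can be.

**Example 2.2** Let $\ell\ge2$ and $M\ge1$, and let $A$ be the matrix of the system
$$x_1+\dots+x_\ell+My=b_0,\qquad x_i+z_i=b_i\quad(i=1,\dots,\ell).$$
Here $d=\ell+1$ and $n=2d-1$. The polytope $P$ lies over the standard $\ell$-simplex. Its height is the affine function equal to $M$ at one vertex and to $1$ at the others. Hence $V=M+\ell$.

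Take $b=(M,\dots,M)$ and any $c$. For $\alpha\in\mathbb N^\ell$ with $\|\alpha\|_1=M$ we have $(M,\alpha)\preceq b$. This right hand side has exactly two solutions $(x,y,z)$, namely $(\alpha,0,0)$ and $(0,1,\alpha)$. Their supports are disjoint, so the worse one is a minimal non-optimal point. Therefore
$$|T_c(b)|\ge\binom{M+\ell-1}{\ell-1}=\binom{V-1}{d-2}.$$

For $M=\Delta^k$ we may replace the first equation by $x_1+\dots+x_\ell+\Delta y_1=b_0$ and $\Delta y_{j+1}-y_j=0$ for $1\le j<k$. The same count applies, with $y_k$ in the role of $y$. Now $d=k+\ell$, $n<2d$, and all entries are at most $\Delta$ in absolute value. For $d\ge3$, the choice $\ell-1=\lfloor(d-1)/2\rfloor$ gives $|T_c(b)|\ge\Delta^{\lfloor(d-1)^2/4\rfloor}/d!$.

We next count optimal points. Let $Q=P-P$. Then $Av\in\|v\|_1Q$ for all $v\in\mathbb R^n$, and $Av\in\|v\|_1P$ if $v\ge0$. Put
$$N(m)=4^d\binom{m+2d}{d}V,\qquad s^*=\lfloor4d+2\log V\rfloor.$$
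The binomial theorem gives $\binom{m+d}{d}\le\theta^{-m}(1-\theta)^{-d}$ for $0<\theta<1$. Taking $\theta=2^{-\eta}$, we find for every $\eta>0$ a constant $C_\eta$ with
$$N(m)\le C_\eta^d\,2^{\eta m}\,V.\tag{1}$$

**Lemma 2.3** *Let $m\in\mathbb N$ and $z\in\mathbb R^d$.*

*(i) The polytope $mP$ contains at most $\binom{m+d}{d}V$ integer points.*

*(ii) The polytope $z+mQ$ contains at most $N(m)$ integer points.*

*(iii) Every optimal point $x$ satisfies $s(x)\le s^*$.*

*Proof.* (i) Let $\Sigma$ be a lattice simplex with vertices $v_0,\dots,v_d$ and normalized volume $\nu$. The half-open parallelepiped spanned by the vectors $(v_i,1)$ contains $\nu$ integer points. If $\beta\in m\Sigma$ is integral, then $(\beta,m)$ is one of these points plus a non-negative integer combination of the $(v_i,1)$. The chosen point fixes the sum of the coefficients, which is at most $m$. So $m\Sigma$ has at most $\binom{m+d}{d}\nu$ integer points. Now sum over a triangulation of $P$.

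(ii) Write $z=A\lambda$, where $\lambda$ has at most $d$ non-zero entries. Then $z+mQ\subseteq A\lfloor\lambda\rfloor+(m+d)Q$. The Rogers–Shephard inequality [15] states that $vol(P-P)\le\binom{2d}{d}vol(P)$. Thus $Q$ has normalized volume at most $4^dV$, and the argument of (i) applies to $(m+d)Q$.

(iii) Let $s=s(x)$. The $2^s$ zero-one vectors below $x$ are optimal, so they have distinct images in $sP$. With $\theta=2^{-1/2}$ we get $2^s\le\binom{s+d}{d}V\le2^{s/2}4^dV$. ■

A *circuit* of $A$ is a primitive integer kernel vector of minimal support. All $d\times d$ minors of $A$ are at most $V$ in absolute value, and by Cramer's rule so are the entries of a circuit. For $x\in\mathbb N^n$ and $x^*=opt(Ax)$ there is a decomposition
$$x-x^*=\sum_i\lambda_ig_i\tag{2}$$
with at most $n$ terms, where $\lambda_i>0$ and the $g_i$ are circuits that are sign-compatible with $x-x^*$ (see [16, Chapter 4]). In particular $\lambda_ig_i^+\le x$ and $\lambda_ig_i^-\le x^*$. If $\lambda_i\ge1$, then $g_i^-$ is optimal and hence $g_i^+$ is not.

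Let $\Gamma=2^\kappa$ be the least power of two with $\Gamma\ge nV$. The next bound is standard.

**Lemma 2.4** *The entries of a minimal non-optimal point $p$ are at most $\Gamma$.*

*Proof.* Apply (2) to $x=p$. If some $\lambda_i\ge1$, then $p=g_i^+$ by minimality. Otherwise $p=(p-opt(Ap))^+\le\sum_ig_i^+$. ■

Call a point *rounded* if all its entries lie in $\{0,1,2,4,\dots,\Gamma\}$. Let $\underline x$ be the largest rounded point below $x$.

**Lemma 2.5** *If $\underline x$ is optimal, then $x=\underline x+opt(Ax-A\underline x)$.*

*Proof.* We must show that $x-\underline x$ is optimal. Suppose that $p\le x-\underline x$ is a minimal non-optimal point. If $\underline x_i<\Gamma$, then $p_i\le x_i-\underline x_i\le\underline x_i$. If $\underline x_i=\Gamma$, then $p_i\le\underline x_i$ by Lemma 2.4. So $p\le\underline x$, a contradiction. ■

No proper subset of $T_c(b)$ is a test set for all $\beta\preceq b$. Nevertheless, one small set misses only few solutions for each right hand side.

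**Proposition 2.6** *There are a number $D\le V\cdot O(\log(2nV))^d$ and a set $\mathcal R_c\subseteq\mathcal G_c$ with at most $nD$ elements such that, for every $\beta$, all but at most $D$ solutions of $IP_{A,\beta,c}$ are improved by an element of $\mathcal R_c$.*

*Proof.* Let $D$ be the number of optimal rounded points. Let $W$ consist of the points obtained from them by raising one entry to the next permitted value, and put $\mathcal R_c=\mathcal G(W)$. If $\underline x$ is not optimal, walk from $0$ to $\underline x$ by such steps. The first non-optimal point lies in $W$, so $W$ covers $x$. By Lemma 2.5, at most $D$ solutions $x$ of $IP_{A,\beta,c}$ have $\underline x$ optimal.

To bound $D$, replace each non-zero entry $q_i$ of an optimal rounded point $q$ by $1+\log q_i$. The resulting point $\tilde q\le q$ is optimal and determines $q$. Lemma 2.3(i), applied to the points below $q$, gives $\prod(q_i+1)\le(n\Gamma+1)^dV$. Since $2^{\|\tilde q\|_1}\le\prod(q_i+1)^2$, we have $\|\tilde q\|_1\le R$ for an integer $R=O(d\log(2nV))$. Hence $D\le\binom{R+d}{d}V\le(e+eR/d)^dV$. ■

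We now fix a feasible $b$ and remove the logarithmic factor. First we reduce to solutions with small entries.

**Lemma 2.7** *There are a set $W_0$ of at most $4^dnV$ points and a vector $u\in\mathbb N^n$ with the following property. If $x$ is a non-optimal solution of $IP_{A,b,c}$ not covered by $W_0$, then $x-u$ is a non-optimal point of $\mathbb N^n$ with entries at most $3\Gamma^2$.*

*Proof.* Call $\tau\subseteq\{1,\dots,n\}$ a *face* if $\Gamma\mathbf 1_\tau$ is optimal. By Lemma 2.4, every point supported in a face is optimal. So no non-zero integer kernel vector $v$ is supported in a face, as $v^+$ and $v^-$ would both be optimal. Thus faces have at most $d$ elements. Their incidence vectors have distinct images in $dP$, so there are at most $4^dV$ faces. Let
$$W_0=\{\Gamma\mathbf 1_{\tau\cup\{j\}}:\tau\text{ a face},\ 1\le j\le n\}.$$

Let $x$ be as in the statement, and let $x^*=opt(b)$. The set $\{j:x_j\ge\Gamma\}$ contains no minimal non-face, so it is a face. If $\lambda_i\ge\Gamma$ in (2), then the non-optimal point $g_i^+$ is supported in this face, which is impossible. Hence $\|x-x^*\|_\infty\le n\Gamma V\le\Gamma^2$.

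Put $u_j=\max\{0,\ x_j^*-\Gamma^2-\Gamma\}$. Then $\min\{x_j,\Gamma\}\le x_j-u_j\le3\Gamma^2$ for all $j$. By Lemma 2.4, a minimal non-optimal point below $x$ also lies below $x-u$. ■

Let $\sigma\in\{0,1\}^n$. For $q\in\mathbb N^n$, list the parities of $q_i+\sigma_i$ as $i$ runs through the support of $q$ in increasing order. We call $q$ *$\sigma$-aligned* if this list changes value at most once. For $s\ge1$ there are $2s$ such lists of length $s$. So for uniformly random $\sigma$,
$$\Pr[\,q\text{ is }\sigma\text{-aligned}\,]\le(2s(q)+1)\,2^{-s(q)}.\tag{3}$$
Although aligned points are rare, every point is dominated by the sum of two aligned halves.

**Lemma 2.8** *Let $\sigma\in\{0,1\}^n$ and $x\in\mathbb N^n$. There are $\sigma$-aligned points $y,y'\le x$ with $x\le y+y'$. Each of them has support of size at least $\lfloor s(x)/2\rfloor$ and has $\ell_1$-distance at most $s(x)$ from $x/2$.*

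*Proof.* Let $S$ be the support of $x$, and let $h_i=\lfloor x_i/2\rfloor+\sigma_i$. For $t=0,\dots,n$ put
$$I_t=\{i\in S:i\le t,\ h_i\text{ odd}\}\cup\{i\in S:i>t,\ h_i\text{ even}\}.$$
Consecutive sets differ in at most one element, and $I_n=S\setminus I_0$. So $|I_t|=\lfloor|S|/2\rfloor$ for some $t$. Take
$$y=\lfloor x/2\rfloor+\mathbf 1_{I_t},\qquad y'=\lfloor x/2\rfloor+\mathbf 1_{S\setminus I_t}.$$
For $i\in S$, the number $y_i+\sigma_i$ is even if $i\le t$ and odd if $i>t$. The reverse holds for $y'$, so both points are aligned. For $i\in S$ we also have $\lfloor x_i/2\rfloor+1\le x_i\le2\lfloor x_i/2\rfloor+1$, which gives $y,y'\le x\le y+y'$. The last two claims are immediate from the definition. ■

We can now describe the points from which the test set is built. Put $b'=b-Au$ and $K=2\kappa+2$, so that $3\Gamma^2<2^K$. Let $s_0$ be the largest integer with $(1+n(\kappa+1))^{s_0}\le V$.

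For $q\in\mathbb N^n$, let $r(q)\in\{0,1,2\}^n$ be the point with the same support and the same parities as $q$. Let $q^\sharp=q+opt(b'-Aq)$; this point is omitted below if $b'-Aq$ is infeasible.

Let $X_2$ be the set of optimal points in $\{0,1,2\}^n$. Let $X_3$ be the set of optimal points $q$ such that
$$s(q)\ge s_0/2\quad\text{and}\quad Aq\in2^{-k-1}b'+(6s(q)+1)Q\ \text{ for some integer }0\le k<K.\tag{4}$$
Given $\sigma$, define three sets:

- $W_1$ consists of $q$ and $q^\sharp$, for all rounded $q$ with $s(q)\le s_0$.
- $W_2$ consists of $q+e_j$ and $q+2e_j$, for all $\sigma$-aligned $q\in X_2$ and all $j$.
- $W_3$ consists of $q^\sharp$, $2q-r(q)$ and $q+2e_j$, for all $\sigma$-aligned $q\in X_3$ and all $j$ in the support of $q$.

**Theorem 2.9** *For every feasible $b$ and every $c$, the set $T_c(b)$ contains a test set for $IP_{A,b,c}$ with at most $2^{O(d)}nV$ elements.*

*Proof.* Let $W=W_0\cup W_1\cup W_2\cup W_3$. We show that $W$ covers all non-optimal solutions for every $\sigma$, and that $W$ is small for some $\sigma$. The theorem then follows from Lemma 2.1.

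*Covering.* By Lemma 2.7 it suffices to cover each non-optimal $x$ with $Ax=b'$ and $\|x\|_\infty<2^K$. Suppose first that $s(x)\le s_0$. Either $\underline x\in W_1$ is non-optimal, or $x=(\underline x)^\sharp\in W_1$ by Lemma 2.5. In both cases $x$ is covered.

Now let $s(x)>s_0$, and take $y,y'$ from Lemma 2.8. After exchanging them if necessary, either $y$ is non-optimal or both are optimal. Put $s=s(y)$. Then $s\ge s_0/2$ and $s(x)\le2s+1$. Write $y=r+2w$, where $r=r(y)$ and $w\in\mathbb N^n$.

We form an increasing chain from $0$ to $y$. Its first part goes from $0$ to $r$ by adding the vectors $r_je_j$ one at a time. Its second part consists of points $r+2w'$, where $w'$ starts at $\lfloor w/2^K\rfloor=0$. For $k=K-1,\dots,0$ we double $w'$ and then add unit vectors one at a time until $w'=\lfloor w/2^k\rfloor$. Every point of the chain lies below $y$ and has the parities of $y$ on its own support. Hence it is $\sigma$-aligned.

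Consider a point $q=r+2w'$ of the second part. It has the same support as $y$, and $2\lfloor w/2^{k+1}\rfloor\le w'\le\lfloor w/2^k\rfloor$ for some $0\le k<K$. For $i$ in this support,
$$q_i-2^{-k}y_i=(1-2^{-k})r_i+2(w'_i-2^{-k}w_i)\in[-4,2].$$
Therefore
$$\|q-2^{-k-1}x\|_1\le4s+2^{-k}\|y-x/2\|_1\le6s+1.$$
So $q$ satisfies (4), and it lies in $X_3$ if it is optimal.

If $y$ and $y'$ are both optimal, then $y\in X_3$, and $x-y\le y'$ is optimal. Hence $x=y^\sharp\in W_3$.

If $y$ is not optimal, let $q'$ be the first non-optimal point of the chain and $q$ its predecessor. If the step from $q$ to $q'$ belongs to the first part, then $q\in X_2$ and $q'\in W_2$. Otherwise $q\in X_3$, and $q'$ equals $2q-r(q)$ or $q+2e_j$ with $j$ in the support of $q$. Then $q'\in W_3$. Since $q'\le x$, the point $x$ is covered.

*Counting.* At most $(1+n(\kappa+1))^{s_0}$ rounded points have support of size at most $s_0$. Hence $|W_1|\le2V$. Next, $|W_2|+|W_3|\le\Phi(\sigma)$, where
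$$\Phi(\sigma)=\sum_{\substack{q\in X_2\\ \sigma\text{-aligned}}}2n\ +\sum_{\substack{q\in X_3\\ \sigma\text{-aligned}}}(s(q)+2).$$
By Lemma 2.3(ii), the number of points with support of size $s$ is at most $N(2s)$ in $X_2$ and at most $K\,N(6s+1)$ in $X_3$. By (1) with $\eta=1/24$, both $N(2s)$ and $N(6s+1)$ are at most $2^{O(d)}2^{s/4}V$. For uniformly random $\sigma$, inequality (3) gives
$$\mathbb E\,\Phi\le2^{O(d)}V\Big(n\sum_{s\ge0}(2s+1)2^{-3s/4}+K\sum_{s\ge s_0/2}(s+2)(2s+1)2^{-3s/4}\Big)\le2^{O(d)}V\big(n+K2^{-s_0/4}\big).$$

It remains to check that $K2^{-s_0/4}=O(n)$. We have $K\le2\log(4nV)$, which settles the case $\log V\le n$. If $n<\log V$, then $K=O(\log V)$ and $1+n(\kappa+1)=O(\log^2V)$. So $s_0=\Omega(\log V/\log\log V)$ for large $V$, and $K2^{-s_0/4}$ is bounded by an absolute constant.

Thus $\Phi(\sigma)\le2^{O(d)}nV$ for some $\sigma$, and a bound of the same form holds for $|W|$. ■

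The proof leads to the following procedure.

**Algorithm 2.10. Computing a small test set.**

**Input:** $A$, a feasible $b$, and a rational $c$, of total encoding length $L$.

**Output:** A test set for $IP_{A,b,c}$ contained in $T_c(b)$.

1. Compute $V$, $opt(b)$, $W_0$, $u$ and $W_1$.
2. List $X_2$ and $X_3$.
3. Fix $\sigma_1,\dots,\sigma_n$ in turn, each time minimizing the conditional expectation of $\Phi$. Form $W_2$ and $W_3$.
4. Output $\mathcal G(W)\cap T_c(b)$ for $W=W_0\cup W_1\cup W_2\cup W_3$.

**Theorem 2.11** *Algorithm 2.10 outputs a test set with at most $2^{O(d)}nV$ elements. For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, such that it runs deterministically in $C^dV^{2+\varepsilon}L^{O(1)}$ bit operations.*

*Proof.* Step 3 ensures $\Phi(\sigma)\le\mathbb E\,\Phi$, so the first claim follows from the proof of Theorem 2.9. For the second, note that $s^*$ and $K$ are polynomial in $L$. We need two subroutines.

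The first lists the integer points of $z+mQ$. A placing triangulation of $Q$ on the differences of $0,a_1,\dots,a_n$ has at most $4^dV$ simplices and costs polynomial time per simplex. The parallelepiped points of a simplex are obtained from a Smith normal form. So the proof of Lemma 2.3 lists at most $N(m)$ candidates, in polynomial time each, and linear programming tests their membership. Triangulating $P$ in the same way gives $V$.

The second computes $opt(\beta)$, or detects infeasibility, for any $\beta$ of polynomial encoding length. It is a variant of the dynamic program in [12]. By Cramer's rule, all solutions have entries below $2^H$ for some $H=L^{O(1)}$. Start with the list $Y=\{0\}$. For $k=H-1,\dots,0$, double all points of $Y$. Then, $s^*$ times, adjoin all points $v+e_j$ with $v\in Y$. After each of these operations, discard the points $v$ with $Av\notin2^{-k}\beta+2s^*Q$, and keep only the best point for each value of $Av$. This leaves at most $N(2s^*)$ points.

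Suppose that $x=opt(\beta)$ exists. Every integer point $v$ with $2\lfloor x/2^{k+1}\rfloor\le v\le\lfloor x/2^k\rfloor$ is optimal, and $\|v-2^{-k}x\|_1\le2s^*$ by Lemma 2.3(iii). Such a point is never discarded in round $k$. By induction, $\lfloor x/2^k\rfloor\in Y$ after round $k$, so the final list contains $x$. If $\beta$ is infeasible, the list contains no point with image $\beta$. One call costs $N(2s^*)L^{O(1)}$ bit operations.

In Step 1, the faces are found by adding one index at a time, starting from the empty set. This step makes $2^{O(d)}nV$ calls. In Step 2, we make one call for each integer point of $2s^*Q$ and of the $K$ polytopes $2^{-k-1}b'+(6s^*+1)Q$, and then check the defining conditions. Step 3 takes polynomial time per listed point $q$, because at most $2s(q)+1$ patterns of $\sigma$ on its support make it aligned. It also makes one call for each $q^\sharp$. In Step 4, we find a minimal non-optimal $p\le w$ by lowering each coordinate in turn as far as possible, using bisection. One more call tests $b-Ap$.

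Altogether there are at most $2^{O(d)}N(6s^*+1)L^{O(1)}$ calls. By (1) with $\eta=\varepsilon/24$, both $N(2s^*)$ and $N(6s^*+1)$ are at most $C_1^dV^{1+\varepsilon/2}$, where $C_1$ depends only on $\varepsilon$. The time bound follows. ■

## 3 A matching lower bound

We now show that for fixed $d$ the order $nV$ cannot be lowered, even if test vectors outside $\mathcal G_c$ are allowed. We use the following theorem of Bose and Chowla [1], which is trivial for $h=1$. For every prime $n$ and every $h\ge1$ there are $n$ integers in $\{0,\dots,n^h-1\}$ such that different multisets of $h$ of them have different sums.

**Theorem 3.1** *Fix $d,h\ge1$. For every large integer $m$ there are a matrix $A\in\mathbb N^{d\times n}$ of rank $d$ with distinct non-zero columns, and a feasible $b$, such that*
$$n=\Theta(m^{d/h}),\qquad\Delta=\Theta(m),\qquad V=\Theta(m^d),$$
*and for every $c$, every test set for $IP_{A,b,c}$ has $\Omega(nV)$ elements. The implied constants depend only on $d$ and $h$.*

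*Proof.* Choose a prime $n$ between $m^{d/h}/2$ and $m^{d/h}$. Write the $n$ Bose–Chowla integers in base $m$, obtaining digit vectors $\alpha_j\in\{0,\dots,m-1\}^d$. Put $t=2h+1$ and $a_j=\alpha_j+tm\,e_1$. Then $\Delta=\Theta(m)$ and $V=O(m^d)$. In this proof, the norm of a point is its $\ell_1$-norm.

Distinct points of $\mathbb N^n$ of norm $h$ have distinct images under $A$. Adding a common vector shows that the same holds for distinct points of any equal norm less than $h$. In particular, the points of norm $h$ have at least $n^h/h!=\Omega(m^d)$ images. These lie in a grid with $hm$ points along each side, of which a hyperplane contains at most $(hm)^{d-1}$. So $A$ has rank $d$ for large $m$, and Lemma 2.3(i) gives $V=\Omega(m^d)$.

There are at least $n^t/t!$ points of norm $t$, and they have at most $(tm)^d$ images. So one of these images, $b$, has a solution set $F$ with
$$|F|\ge\frac{n^{2h+1}}{t!\,(tm)^d}=\Omega(nm^d).$$
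If $x$ has norm $\ell$, the first coordinate of $Ax$ is at least $\ell tm$, and for $\ell\le t$ it is less than $(\ell+1)tm$. Hence all points of $F$ have norm $t$.

Suppose that $x$ and $x-v$ lie in $F$, where $v\ne0$. Then $v^+$ and $v^-$ have the same norm and the same image, so this norm is at least $h+1$. The point $x-v^+\in\mathbb N^n$ has norm $t-\|v^+\|_1\le h$ and image $b-Av^+$. It is therefore determined by $v$, and so is $x$. Thus each vector improves at most one solution, and a test set needs at least $|F|-1$ vectors. ■

**Corollary 3.2** *Fix $d$. Among programs $IP_{A,b,c}$ with $d$ equations, distinct columns and entries of absolute value at most $\Delta$, the worst-case size of a smallest test set is $\Theta(\Delta^{2d})$ as $\Delta\to\infty$.*

*Proof.* Since $n\le(2\Delta+1)^d$, Theorem 2.9 gives the upper bound. Theorem 3.1 with $h=1$ gives the lower bound. ■

These lower bounds concern fixed $d$. We do not know whether the factor $2^{O(d)}$ in Theorem 2.9 can be replaced by a polynomial in $d$.
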